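\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Resource thresholds in Blotto games with costly winnings]{Sharp Resource Thresholds for Proportional Play in Blotto Games with Costly Winnings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the Blotto game with costly winnings, $m$ players compete in $n$ successive lotteries, and each winner pays a maintenance fee out of his remaining resources. Nowik and Nowik proved that if all initial resources exceed a certain constant, then the equilibrium play is unique and proportional, and every player can guarantee his proportional share of the payoffs. We replace their condition by an explicit necessary and sufficient one. This is done for all games in which the ratio of fee to payoff never rises from one stage to the next, and for all other games under a lower bound on the total resources which their hypothesis implies. For the existence of a proportional equilibrium alone, we find the best constant in this lower bound. We also show that, under conditions on the total resources only, every player can guarantee his share up to an error smaller than the largest single payoff.
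\end{abstract}

\maketitle

\section{Introduction}\label{intro}

We study the $n$-stage variation of the Colonel Blotto game introduced by I.~Nowik and T.~Nowik \cite{nn}. At each stage the players invest part of their resources, and a winner is drawn with probabilities proportional to the investments. The winner of stage $k$ collects a payoff $w_k$, and a fee $c_k$ for maintaining his win is taken from his resources. Payoffs cannot be turned into resources. A lucky player therefore becomes poor, and he may become too poor to compete.

The main theorem of \cite{nn} avoids this danger by assuming that every player starts with more than a certain constant $M$. It states that the equilibrium is then unique, that the players invest in proportion to their remaining resources, and that each of them guarantees a share of the total payoff equal to his share of the initial resources. In the present work we ask exactly which initial resources give this conclusion.

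Let $W$ be the sum of the payoffs and $S$ the sum of the initial resources. Put $C_k=Wc_k/w_k$, and let $C^+$ be the largest $C_k$ for which $C_k>C_{k-1}$, with $C^+=0$ if there is none. Put
$$L=S-S\prod_{k=1}^{n-1}\Big(1+\frac{Wc_k}{S(w_{k+1}+\dots+w_n)}\Big)^{-1}.$$
We show that if $S\geq 2C^+$, then there is a proportional equilibrium, in which all investments are positive, \emph{if and only if} $S>C_1$ and every player starts with more than $L$. In that case the equilibrium play is unique and each player can guarantee his share (Theorem~\ref{main} for two players and Theorem~\ref{tm} for $m$ players). The hypothesis of \cite{nn} implies all of these conditions, and the ratio $M/L$ can be arbitrarily large. The assumption $S\geq 2C^+$ is empty when $c_k/w_k$ is nonincreasing. This is so in both examples of \cite{nn}, and whenever an asset is maintained until the end of the game at a rate proportional to its value.

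Some assumption on $C^+$ is needed. For the existence of the proportional equilibrium we show that $S\geq\frac54C^+$ is enough, and that $\frac54$ is best possible (Theorem~\ref{t54}). For the guarantee, the best constant lies between $\frac43$ and $2$, and we do not determine it. Nor do we find the exact equilibria below the threshold $L$. We do show that if $S>C_1$ and $S\geq2C^+$, then every player, however poor, can guarantee his share up to an error smaller than $\max_k w_k$ (Theorem~\ref{small}).

Blotto games go back to Borel \cite{b}. For simultaneous lotteries without fees, the proportional equilibrium is due to Friedman \cite{f}, and for more than two players to Duffy and Matros \cite{dm}. Sequential versions were studied by Sela and Erez \cite{se}, by Klumpp, Konrad and Solomon \cite{kks} for a majority objective, and by Anbarci, Cingiz and Ismail \cite{aci}, who allow exogenous shocks to the budgets. In these results the remaining budgets do not depend on who wins. Exact and approximate proportional shares also appear in the work of Br\^anzei, Gkatzelis and Mehta \cite{bgm} on the simultaneous Trading Post game. Maintenance costs originate in a model of competition between motor-neurons \cite{n}. We know of no earlier improvement of the theorem of \cite{nn}.

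We take from \cite{nn} the proportional investments, the idea of following a player who wins every stage, and the passage from guaranteed payoffs to uniqueness. What is new is the behavior after a deviation. A player close to the threshold cannot afford the response prescribed in \cite{nn} to an opponent who saves resources. We give him a response which he can always afford, and show that the opponent loses more by saving than he can later recover.

The 2-person game is treated in Sections \ref{tg}--\ref{sr}, and the $m$-person game in Section~\ref{g}.

\section{The 2-person game}\label{tg}

The game is specified by the following data.
\begin{enumerate}
\item Payoffs $w_1,\dots,w_n>0$.
\item Fees $c_1,\dots,c_{n-1}\geq0$, to which we add $c_n=0$.
\item Initial resources $A,B\geq 0$ of the players PI, PII, with $S=A+B>0$.
\end{enumerate}
Before stage $k$ the players hold $A_k,B_k$, and we write $S_k=A_k+B_k$. They simultaneously choose investments $x_k,y_k$. An investment $x_k$ is \emph{allowed} if $x_k=0$ or $0<x_k\leq A_k-c_k$, and likewise for $y_k$. Let $t_k=x_k+y_k$. If $t_k=0$ then the stage has no winner. Otherwise PI wins with probability $x_k/t_k$ and PII with probability $y_k/t_k$. Both investments are spent, and the winner receives $w_k$ and spends a further $c_k$. The players observe the past, may randomize independently at each stage, and maximize their expected total payoff.

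Let $W_k=\sum_{j\geq k}w_j$ and $W=W_1$, with $W_{n+1}=0$. The investments found in \cite{nn} are
$$a_k=A_k\Big(\frac{w_k}{W_k}-\frac{c_k}{S_k}\Big),\qquad b_k=B_k\Big(\frac{w_k}{W_k}-\frac{c_k}{S_k}\Big).$$

\begin{dfn}
A pair of strategies is \emph{proportional} if, with probability 1, we have $x_k=a_k>0$ and $y_k=b_k>0$ for all $k$.
\end{dfn}

All proportional pairs produce the same play. Since a strategy can be altered at histories which never occur, uniqueness of equilibrium will always refer to the play. In this language, \cite[Theorem 3.5]{nn} says that if $A,B>M$, where
$$M=W\max_{1\leq k\leq n}\Big(\frac{c_k}{w_k}+\sum_{j<k}\frac{c_j}{W_{j+1}}\Big),$$
then there is a Nash equilibrium, every Nash equilibrium is proportional, and the players guarantee $AW/S$ and $BW/S$.

Let $C_k=Wc_k/w_k$ and $C=\max_kC_k$. We call a stage $k\geq2$ a \emph{rise} if $C_k>C_{k-1}$. Thus $C^+$ is the maximum of $C_k$ over the rises, and $C=\max(C_1,C^+)$. Define
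$$\gamma_k=\frac{Wc_k}{SW_{k+1}},\qquad \Pi_k=\prod_{j=k}^{n-1}(1+\gamma_j),\qquad \Pi=\Pi_1,\qquad L=S\Big(1-\frac1\Pi\Big).$$
We have
\begin{equation}\label{LD}
L\leq S\sum_{k<n}\gamma_k=W\sum_{k<n}\frac{c_k}{W_{k+1}}=:D.
\end{equation}
Since $M\geq\max(C,D)$, the assumption $A,B>M$ implies $S>2C$ and $A,B>L$.

Multiplying all payoffs by a positive constant changes neither the strategic situation nor $C_k,\gamma_k,L$. In proofs we therefore \emph{choose the unit of payoff so that $W=S$}. Then $c_k/w_k=C_k/S$ and $\gamma_k=c_k/W_{k+1}$, and the shares of the players are simply $A$ and $B$. In these units we set
$$T_k=w_k-c_k,\qquad p_k=\frac{T_k}{W_k},\qquad \alpha_1=A,\qquad \alpha_{k+1}=(1-p_k)\alpha_k-c_k .$$
So $\alpha_k$ is what PI has left if he always invests the fraction $p_j$ of his resources and always wins. Since $1-p_k=(W_{k+1}+c_k)/W_k$, we get $1-\alpha_{k+1}/W_{k+1}=(1+\gamma_k)(1-\alpha_k/W_k)$, that is,
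\begin{equation}\label{alpha}
1-\frac{\alpha_k}{W_k}=\Big(1-\frac AS\Big)\frac{\Pi}{\Pi_k}.
\end{equation}
In particular $\alpha_n$ has the same sign as $A-L$.

\begin{prop}\label{feas}
\begin{enumerate}
\item Assume $S>C$ and $A>L$. If PI always invests a fraction $\varphi_k\in[0,p_k]$ of $A_k$, then his investments are allowed, and $A_k>W_k(1-1/\Pi_k)\geq0$ for all $k$, whatever PII does.
\item A proportional pair exists if and only if $S>C$ and $A,B>L$. Its expected payoffs are $AW/S$ and $BW/S$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) We have $(1-A/S)\Pi<1$, so \eqref{alpha} gives $\alpha_k>W_k(1-1/\Pi_k)$. If $A_k\geq\alpha_k$ and $k<n$, then $A_k-\varphi_kA_k-c_k\geq\alpha_{k+1}>0$. So the investment is allowed and $A_{k+1}\geq\alpha_{k+1}$. At the last stage there is no fee.

(2) Under a proportional pair every stage has a winner, and induction gives $S_k=W_k$, $t_k=T_k$ and $a_k=p_kA_k$. So $T_k>0$ for all $k$, which means $S>C$. With positive probability PI wins the first $n-1$ stages, and then $0<a_n=\alpha_n$. Hence $A>L$, and similarly $B>L$. Conversely, under these conditions both players may invest the fractions $p_k$ by (1), and this is a proportional pair. In it PI wins stage $k$ with probability $A_k/W_k$, and the conditional expectation of $A_{k+1}$ is $A_k(1-p_k-c_k/W_k)=A_kW_{k+1}/W_k$. So $A_k/W_k$ is a martingale and the expected payoff of PI is $A$.
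\end{proof}

Our main result says that when $S\geq2C^+$ these necessary conditions are already sufficient. We compare them with $A,B>M$ in two examples, written in their original units. Neither has a rise.
\begin{enumerate}
\item Let $w_k=1$ and $c_k=n-k$, as in the biological model. Here $M=n(n-1)$ and $\Pi=(1+n/S)^{n-1}$. For $A=B$ the conditions reduce to $\Pi<2$, that is, to $A>\frac n2\,(2^{1/(n-1)}-1)^{-1}\sim n^2/(2\ln 2)$.
\item Let $w_k=1$ for all $k$, let $c_1=1$, and let the other fees be $0$. Here $M=C=n$, whereas $L<n/(n-1)$. So $A=2$, $B=n$ satisfy the conditions for every $n\geq2$.
\end{enumerate}

\section{Nash equilibrium}\label{ns}

We begin with a single stage $k<n$, and omit the index $k$ from $w,c,t$. Suppose PI invests $\varphi A_k>0$ and the total investment is $t$. Suppose also that each unit of resource he has left afterwards is worth $H'$ to him, whoever wins. Then the expectation of his payoff in this stage plus $A_{k+1}H'$ is $A_kV(t,H')$, where
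$$V(t,H')=\frac{\varphi w}{t}+\beta H',\qquad \beta=1-\varphi-\frac{\varphi c}{t}.$$
Note that $\beta A_k$ is the expectation of $A_{k+1}$, so $0\leq\beta\leq1-\varphi$ whenever the investment is allowed. The following lemma is purely algebraic. It plays the part of the formula for $\widehat F$ in the proof of \cite[Theorem 3.4]{nn}.

\begin{lem}\label{one}
Let $h,\mu>0$ with $ch<w$, and put
$$\tau=\frac wh-c,\qquad \varphi=\frac{\mu\tau}{hW_{k+1}+\mu w/h},\qquad \widehat h=\frac h{1-\varphi}.$$
Then $0<\varphi<1$ and $c\widehat h<w$, and for every $t>0$,
$$V(t,\widehat h)>h,\qquad V\Big(t,\,h+\frac{\mu(t-\tau)}{W_{k+1}}\Big)=h+\frac{(1-\varphi)\mu(t-\tau)^2}{tW_{k+1}}.$$
\end{lem}

\begin{proof}
We have $0<\tau\leq w/h$, so $0<\varphi<1$. Let $\omega=\varphi/(1-\varphi)=\mu\tau/(hW_{k+1}+\mu c)$. Then $c\omega<\tau$, so $c\widehat h=ch(1+\omega)<h(c+\tau)=w$. It follows that $V(t,\widehat h)=h+\varphi(w-c\widehat h)/t>h$. For $H'=h+\mu u/W_{k+1}$ with $u=t-\tau$, we use $w-ch=h\tau$ to get
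\begin{align*}
\frac{V(t,H')-h}{1-\varphi}&=\frac\omega t(w-cH')+H'-h(1+\omega)\\
&=\frac{\mu u}{W_{k+1}}-\frac{\omega u(hW_{k+1}+\mu c)}{tW_{k+1}}=\frac{\mu u^2}{tW_{k+1}}.\qedhere
\end{align*}
\end{proof}

\begin{dfn}\label{st}
Let $s_k=S_k/W_k$, in units where $W=S$. Put $\eta_1=1$ and
$$\tau_k=\frac{w_k}{\eta_k}-c_k,\qquad \varphi_k=\frac{\max(\tau_k,0)}{\eta_kW_{k+1}+w_k/\eta_k},$$
$$\eta_{k+1}=\max\Big\{1,\ \min\Big\{2-s_{k+1},\ \frac{\eta_k}{1-\varphi_k}\Big\}\Big\}\qquad(k<n).$$
The \emph{cautious strategy} of PI is to invest $\varphi_kA_k$ at stage $k$ if this is allowed, and $0$ otherwise. That of PII is to invest $\varphi_kB_k$ in the same way.
\end{dfn}

When $k<n$ and $\tau_k>0$, the fraction $\varphi_k$ is that of Lemma~\ref{one} with $h=\eta_k$ and $\mu=1$. Also $\varphi_n=1$. If $S>C$ then $\eta_k\geq1$ gives $\varphi_k\leq p_k$, with equality when $\eta_k=1$. We will use repeatedly that
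\begin{equation}\label{eta}
\eta_k=1\ \text{ if } s_k\geq1,\qquad\quad \eta_k\leq2-s_k\leq1/s_k\ \text{ if } 0<s_k\leq1.
\end{equation}
So the cautious strategy invests $a_k$ as long as the play has been proportional. After a deviation it differs from the strategy of \cite{nn}.

We analyze it under the assumptions
\begin{equation}\label{std}
S>C_1,\qquad S\geq\tfrac54C^+,\qquad \Pi\leq2,\qquad A>L.
\end{equation}
These imply $S>C$. Note that $\Pi\leq2$ is the same as $L\leq S/2$, so it holds whenever $A,B>L$. Let $\ell$ be the first stage with $c_\ell\leq\frac45w_\ell$. Every rise satisfies this inequality. Hence no stage before $\ell$ is a rise, and $c_k\leq\frac45w_k$ for all $k\geq\ell$.

\begin{prop}\label{pos}
Assume \eqref{std}, and let PI play the cautious strategy. Then $\varphi_kA_k$ is always allowed, $A_k>0$ for all $k$, and $\tau_k>0$ for $k<\ell$. If $S\geq2C^+$ then $\tau_k>0$ for all $k$.
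\end{prop}

\begin{proof}
The first two statements follow from Proposition~\ref{feas}. We have $\tau_1=T_1>0$. Suppose $\tau_{k-1}>0$ and $k$ is not a rise. Since $\eta_k\leq\eta_{k-1}/(1-\varphi_{k-1})$, Lemma~\ref{one} gives $\eta_kc_k/w_k\leq\eta_kc_{k-1}/w_{k-1}<1$, so $\tau_k>0$. If $k$ is a rise and $S\geq2C^+$, then $c_k\leq w_k/2$. Also $\eta_k<2$ because $S_k>0$, so again $\tau_k>0$.
\end{proof}

We now define the worth $H_k$ of a unit of resource at stage $k$. Let $z_k=S_k-W_k$ be the excess of the total resources over their value in proportional play. Put
$$R_k=\sum_{j<k}T_j,\qquad \kappa_k=1-\sum_{j=k}^{n-1}\gamma_j,\qquad J_k=\frac{\kappa_k}{W_k}.$$
Since $\sum_j\gamma_j\leq\Pi-1\leq1$, we have $0\leq\kappa_k\leq1$. Hence $0\leq J_k\leq J_{k+1}$ and $J_kT_k\leq1$. Define
$$G_k(z)=\begin{cases}0&\text{if } z\leq0,\\ -z^2/R_k&\text{if } z>0,\ 1<k<\ell,\\ J_kz^2/(1+J_kz)&\text{if } z>0,\ k\geq\ell,\end{cases}$$
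and $\psi_k(z)=z-G_k(z)$. For $k=1$ only $z_1=0$ occurs. Note that $\psi_k(z)$ has the sign of $z$. Finally let
$$H_k=\begin{cases}\eta_k&\text{if } z_k\leq0,\\ 1-\psi_k(z_k)/W_k&\text{if } z_k>0,\end{cases}$$
and $H_{n+1}=0$. Then $H_1=1$ and $H_k\leq\eta_k$, and for $k<n$,
\begin{equation}\label{Hmin}
H_{k+1}=\min\Big\{1-\frac{\psi_{k+1}(z_{k+1})}{W_{k+1}},\ \frac{\eta_k}{1-\varphi_k}\Big\}.
\end{equation}
The next proposition is the heart of the argument.

\begin{prop}\label{step}
Assume \eqref{std}, and let PI play the cautious strategy. Condition on a history up to stage $k$ at which $\tau_k>0$, and on the investment of PII at this stage. Then the expectation of the payoff of PI in stage $k$ plus $A_{k+1}H_{k+1}$ is at least $A_kH_k$. The inequality is strict if $z_k=0$ and $t_k\neq T_k$.
\end{prop}

\begin{proof}
For $k=n$ the expected payoff is $A_nw_n/t_n\geq A_n/s_n$. If $z_n>0$ then $H_n=1/s_n$, since $\kappa_n=1$. Otherwise $H_n\leq1/s_n$ by \eqref{eta}. If $z_n=0$ and $t_n\neq T_n$ then $t_n<S_n$, and the inequality is strict.

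Let $k<n$. We omit the index $k$, except in $W_k$, and write a prime for the index $k+1$. Put $\delta=t-T$. The stage has a winner, so $z'=z-\delta$ whoever wins, and we must show that $V:=V(t,H')\geq H$. If the minimum in \eqref{Hmin} is attained by the second term, then $V>\eta\geq H$ by Lemma~\ref{one}. So assume $H'=1-\psi'(z')/W'$.

\emph{The case $z\leq0$.} By \eqref{eta} we have $\eta\leq2-s$ and $sw-c\leq\tau$. Therefore
\begin{equation}\label{lin}
1-\frac{z'}{W'}=2-s'=2-s+\frac{t-(sw-c)}{W'}\geq\eta+\frac{t-\tau}{W'}.
\end{equation}
Let $e=\max(0,-G'(z'))$. If $e>0$, then $e=z'^2/R'$, and \eqref{lin} gives $0<z'\leq\tau-t$. Thus $t<\tau\leq T\leq R'$, and $e<(t-\tau)^2/t$. Now $H'\geq\eta+(t-\tau-e)/W'$ and $0\leq\beta\leq1-\varphi$, so Lemma~\ref{one} gives
$$V\geq\eta+\frac{1-\varphi}{W'}\Big(\frac{(t-\tau)^2}{t}-e\Big)\geq\eta=H .$$
The last inequality is strict if $t\neq\tau$. When $z=0$ we have $\tau=T$, so this proves the statement on strictness.

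\emph{The case $z>0$.} Here $\eta=1$, $\varphi=T/W_k$ and $W_k\beta=W'(1+\gamma\delta/t)$. Hence $W_kV=W_k-T\delta/t-(1+\gamma\delta/t)\psi'(z')$. Since $W_kH=W_k-z+G(z)$, we need to show that
$$\Delta:=W_k(V-H)=\frac{\delta^2}t+G'(z')-G(z)-\frac{\gamma\delta\,\psi'(z')}{t}\geq0 .$$
There are four possibilities. In the first two, $\delta\psi'(z')\leq0$, and the last term may be dropped.

(a) $z'\leq0$. Then $G'(z')=0$ and $\delta\geq z$. So $\delta^2/t\geq z^2/(T+z)\geq G(z)$, using $JT\leq1$.

(b) $\delta\leq0$. Then $z'\geq z$ and $t\leq T$. If $k\geq\ell$, then $G'(z')\geq G(z)$ since $J'\geq J$. If $k<\ell$, then by the Cauchy--Schwarz inequality,
$$\frac{\delta^2}t-G(z)\geq\frac{\delta^2}T+\frac{z^2}R\geq\frac{(z-\delta)^2}{R+T}=\frac{z'^2}{R'}\geq-G'(z').$$

(c) $\delta>0$, $z'>0$ and $k<\ell$. For $j\leq k$ we have $w_j<\frac54c_j$, so $W_j/W_{j+1}\leq1+\frac54\gamma_j\leq(1+\gamma_j)^{5/4}$. Thus $W_1\leq2^{5/4}W'<3W'$, and $\sum_{j\leq k}c_j\leq W_1-W'<2W'$. There is no rise before $\ell$, so $T_j/c_j\leq T/c$ for $j\leq k$. Summing gives $R'\leq2W'T/c$, that is,
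$$\gamma/T\leq2/R'.$$
By Proposition~\ref{pos} all earlier stages had a winner, so $z=\sum_{j<k}(T_j-t_j)\leq R$. Hence $0<z'<R'$ and $\psi'(z')\leq2z'$. From $z^2\geq z'^2+2\delta z'$ and $R'=R+T$ we get
$$\Delta\geq\frac{z^2}R-\frac{z'^2}{R'}+\frac{\delta^2-2\gamma\delta z'}t\geq\frac{Tz'^2}{R'^2}+\frac{2\delta z'}{R'}+\frac{\delta^2-2\gamma\delta z'}t .$$
If the last numerator is nonnegative we are done. Otherwise we replace $t$ by $T<t$ and use the bound on $\gamma/T$, which gives
$$\Delta\geq\frac{Tz'^2}{R'^2}-\frac{2\delta z'}{R'}+\frac{\delta^2}T=\frac1T\Big(\frac{Tz'}{R'}-\delta\Big)^2\geq0 .$$

(d) $\delta>0$, $z'>0$ and $k\geq\ell$. Let $d=1+J'z'$ and $\nu=1+\gamma+J'T$. Then $\psi'(z')=z'/d$ and
$$td\,\big(\Delta+G(z)\big)=d\delta^2+J'tz'^2-\gamma\delta z'.$$
Since $d+J't+\gamma=\nu+J'z$ and $\delta+z'=z$, completing the square gives
\begin{multline*}
(d\delta^2+J'tz'^2-\gamma\delta z')(\nu+J'z)\\
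=\Big(J'td-\frac{\gamma^2}4\Big)z^2+\Big(\big(d+\tfrac\gamma2\big)\delta-\big(J't+\tfrac\gamma2\big)z'\Big)^2 .
\end{multline*}
So it is enough that $\big(J'-\frac{\gamma^2}{4td}\big)(1+Jz)\geq J(\nu+J'z)$, or equivalently
\begin{equation}\label{ric}
J'-J\nu\geq\frac{\gamma^2(1+Jz)}{4td}.
\end{equation}
From $J'\leq1/W'$ we get $\nu\leq W_k/W'$. The left side of \eqref{ric} is therefore at least $(\kappa'-\kappa)/W'=\gamma/W'$. This is at least $\gamma^2/(4T)$, because $c\leq4T$. On the other hand $td\geq T+\delta+TJ'z'\geq T(1+Jz)$, so the right side of \eqref{ric} is at most $\gamma^2/(4T)$.
\end{proof}

\begin{thm}\label{guar}
Assume $S>C_1$, $S\geq2C^+$, $L\leq S/2$ and $A>L$. Then the cautious strategy gives PI an expected payoff of at least $AW/S$ against every strategy of PII. Equality is possible only if, with probability 1, $t_k=T_k$ for all $k$.
\end{thm}

\begin{proof}
By Propositions \ref{pos} and \ref{step}, the sum of $A_kH_k$ and the payoff collected by PI before stage $k$ is a submartingale. It starts at $A$ and ends at the total payoff of PI. At the first stage with $t_k\neq T_k$ we have $z_k=0$, so if such a stage occurs with positive probability, the expectation increases strictly.
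\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Assume $S\geq2C^+$, which is no restriction if $c_k/w_k$ is nonincreasing.
\begin{enumerate}
\item There is a proportional Nash equilibrium if and only if $S>C_1$ and $A,B>L$.
\item In this case every Nash equilibrium is proportional, and the cautious strategies form an equilibrium and guarantee the expected payoffs $AW/S$ and $BW/S$.
\item Suppose $S>C_1$ and $A<L\leq S/2$, and that $A$ is not one of the numbers $S(1-\Pi_k/\Pi)$, $1\leq k\leq n$. Then PI cannot guarantee $AW/S$, and he receives strictly less in any Nash equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
The conditions in (1) are necessary by Proposition~\ref{feas}. Assume they hold. Then $L<S/2$, so Theorem~\ref{guar} applies to both players. The guaranteed payoffs add up to $W$, so the cautious strategies form an equilibrium. This equilibrium is proportional, since $z_k=0$ and $\eta_k=1$ at every stage by induction.

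Let $(\pi_1,\pi_2)$ be any equilibrium. Each player receives at least what he can guarantee, and hence exactly that. So against $\pi_2$ the cautious strategy yields exactly $A$. By Theorem~\ref{guar} the resulting play has $t_k=T_k$ for all $k$. Then $\eta_k=1$, $x_k=p_kA_k$ and $y_k=p_kB_k$, so this play is proportional. It reaches each of the finitely many histories of proportional play with positive probability, and therefore $\pi_2$ prescribes $b_k$ with probability 1 at each of them. In the same way $\pi_1$ prescribes $a_k$ there. This proves (1) and (2).

For (3), we have $B>S/2\geq L$, so Theorem~\ref{guar} applies to PII. Suppose some strategy of PI holds the cautious strategy of PII to exactly $B$. As above, PI must then always invest $p_kA_k$. By \eqref{alpha} no $\alpha_k$ is $0$, and $\alpha_1>0>\alpha_n$. Take the first $k$ with $\alpha_{k+1}<0$. With positive probability PI wins the first $k-1$ stages, and then the investment $p_k\alpha_k$ is not allowed, a contradiction. So the cautious strategy gives PII more than $B$ against every strategy of PI, and (3) follows.
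\end{proof}

\section{Rising fees}\label{rf}

If $S<2C^+$, the cautious strategy may reach a stage with $\tau_k\leq0$. It then invests nothing, and the payoff of the stage may be lost to both players. This can spoil the guarantee, but it does not help the opponent. We make one change in the strategy: if such a stage $k$ has no winner and $S_{k+1}>W_{k+1}$, then the player \emph{restarts}. That is, he applies the strategy, with the same change, to the game formed by the remaining stages.

\begin{prop}\label{hold}
Assume \eqref{std}. If PI plays the cautious strategy with restarts, then the expected payoff of PII is at most $BW/S$. It is strictly smaller if $t_1\neq T_1$ with positive probability.
\end{prop}

\begin{proof}
Credit PI with every payoff which is not won by PII. We show by induction on $n$ that his expected credit is at least $AW/S$. As in Theorem~\ref{guar}, we check that $A_kH_k$ plus the credit collected before stage $k$ is a submartingale. At a restart we stop the process, replacing $A_{k+1}H_{k+1}$ by the expected credit in the remaining game.

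Stages with $\tau_k>0$ are covered by Proposition~\ref{step}, which also gives the statement on strictness. Let $\tau_k\leq0$. Then $\ell\leq k<n$ and $\eta_k>1$. By \eqref{eta} we have $s_k<1$, $H_k=\eta_k$ and $s_kw_k\leq w_k/\eta_k\leq c_k$. Also $A_{k+1}=A_k$.

If PII wins, then $S_{k+1}\leq S_k-c_k\leq s_kW_{k+1}$, so $H_{k+1}=\eta_k$.

If there is no winner and $s_{k+1}\leq1$, then $H_{k+1}\geq\eta_k-(s_{k+1}-s_k)$. The loss is covered by the credit $w_k$, since $A_k(s_{k+1}-s_k)=A_ks_{k+1}w_k/W_k\leq w_k$.

If there is no winner and $s_{k+1}>1$, then PI restarts with total resources $S_k$, where $W_{k+1}<S_k<W_k$. The remaining game satisfies \eqref{std}. Indeed, its numbers $C_j$ are at most $\frac45W_{k+1}<\frac45S_k$. Its numbers $\gamma_j$ are at most the original ones, so its $\Pi$ is at most $\Pi_k\leq2$. Its threshold $L$ is thus at most $W_k(1-1/\Pi_k)$, which is less than $A_k$ by Proposition~\ref{feas}. By induction, the expected credit from stage $k$ on is at least
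$$w_k+\frac{A_kW_{k+1}}{S_k}\geq\frac{A_k}{s_k}\geq A_kH_k .\qedhere$$
\end{proof}

\begin{thm}\label{t54}
Assume $S\geq\frac54C^+$. Then there is a proportional Nash equilibrium if and only if $S>C_1$ and $A,B>L$. This statement becomes false if $\frac54$ is replaced by any smaller constant.
\end{thm}

\begin{proof}
The first statement follows from Propositions \ref{feas} and \ref{hold}, since the two cautious strategies with restarts form a proportional pair.

For the second, fix $0<r<\frac14$. Take $n=3$, payoffs $N,\,1+r,\,1$, fees $c_1=0$ and $c_2=c$, and $A=B=W/2$. For $0<c<1$ we have $S>C$, $L<S/2$ and $S/C^+=(1+r)/c$. It is enough to show that for suitable $N$, and all $c<1$ close to $1$, there is no proportional equilibrium.

In such an equilibrium PI would invest $N/2$ at the first stage. Let PII invest $N/2-3\varepsilon$, then $y=r/2+\varepsilon$, and then all he has left. We have $A_2=1+r/2$ and $B_2=A_2+3\varepsilon$. If the total investment at the second stage is $t\in[y,\,y+A_2-c]$, then in the last two stages PII expects at least
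$$P(t)=\frac{(1+r)y}t+\frac{B_2-y-cy/t}{Q-t},\qquad Q=S_2-c .$$
The minimum of $P$ on this interval is continuous in $c$, so we may compute at $c=1$. Then $Q=1+r+3\varepsilon$, the interval ends at $t=r+\varepsilon$, and
$$P(t)=\frac ut+\frac v{Q-t},\qquad u=y\Big(1+r-\frac1Q\Big)>0,\qquad v=1+2\varepsilon-\frac yQ>0 .$$
This function is convex, and
$$\frac{u(1+2\varepsilon)^2}{v(r+\varepsilon)^2}=1+\frac{3(1+r)}{r(2+r)}\,\varepsilon+O(\varepsilon^2).$$
So for small $\varepsilon>0$ its derivative at $r+\varepsilon$ is negative, and its minimum on the interval is
$$P(r+\varepsilon)=1+\frac{r/2+\varepsilon}{r+\varepsilon}\Big(r+\frac{2\varepsilon}{1+2\varepsilon}\Big)=1+\frac r2+\frac{3\varepsilon}2+\Big(\frac1{2r}-2\Big)\varepsilon^2+O(\varepsilon^3).$$
In the first stage PII expects $N/2-\frac{3\varepsilon}2\cdot\frac N{N-3\varepsilon}$. Since $r<\frac14$, we may fix $\varepsilon$ small and then $N$ large so that his total exceeds $N/2+1+r/2=W/2$. The deviation is therefore profitable.
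\end{proof}

We remark that the guarantee really needs a larger constant than the equilibrium does. Take payoffs $100,4,9$, fees $c_1=0$, $c_2=3$, and $S=W=113$. Then $S=\frac43C^+$ and $L=S/4$. Let $A=qS$ with $q$ slightly above $\frac14$, so that a proportional equilibrium exists. By Proposition~\ref{hold} applied to PII, a strategy which guarantees $A$ must begin by investing $100q$. Let PII invest $100(1-q)+7$, then $0$, and then the rest, so that $A_2=13q$ and $S_2=6$. In the last two stages PI expects at most $9\cdot13q/6$ if $x_2=0$, and at most $4+3(13q-3)$ if $x_2>0$. At $q=\frac14$ his total is therefore at most
$$\frac{2500}{107}+\frac{39}8<\frac{113}4 .$$
By continuity, PI cannot guarantee $A$ when $q$ is slightly above $\frac14$.

\section{Small resources}\label{sr}

We now drop all assumptions on the individual resources. Let $c^*=\max_kc_k$.

\begin{thm}\label{small}
Let $\widehat S\geq S$ be any number with $\widehat S>C_1$ and $\widehat S\geq2C^+$. Then PI can guarantee the expected payoff $(A-c^*)W/\widehat S$, and PII can guarantee $(B-c^*)W/\widehat S$. In particular, if $S>C_1$ and $S\geq2C^+$, then each player can guarantee his share up to an error of $c^*W/S<\max_kw_k$.
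\end{thm}

\begin{proof}
Here we choose units so that $W=\widehat S$, and again write $s_k=S_k/W_k$. Let $f(s)=2-s$ for $0\leq s\leq1$ and $f(s)=1/s$ for $s\geq1$. This function is convex, decreasing and differentiable, and $sf(s)\leq1$.

PI keeps $c^*$ in reserve and invests $\varphi_kF_k$, where $F_k=\max(A_k-c^*,0)$. This is allowed for every $\varphi_k\in[0,1]$. Once $F_k=0$ he invests nothing more. While $F_k>0$ and $k<n$, he takes $\varphi_k$ from Lemma~\ref{one}, with $h=h_k$ and $\mu=\min(1,h_k^2)$, where
$$h_1=1,\qquad h_{k+1}=\min\Big\{f(s_{k+1}),\ \frac{h_k}{1-\varphi_k}\Big\}.$$
He takes $\varphi_n=1$. While $F_k>0$ we have $0<h_k\leq f(s_k)<2$, and $c_kh_k<w_k$ follows exactly as in Proposition~\ref{pos}. So the lemma applies.

It is enough to show that the expectation of the payoff in stage $k$ plus $F_{k+1}h_{k+1}$ is at least $F_kh_k$, where $h_{n+1}=0$. We may assume $F_k>0$. For $k=n$ the claim follows from $w_n/t_n\geq1/s_n\geq h_n$. Let $k<n$, and use the notation of Lemma~\ref{one}. Given $t$, the expectation of $F_{k+1}$ is at least $F_k\max(\beta,0)$. If $\beta<0$, then $\varphi w/t>(1-\varphi)w/c>h$, and the payoff of the stage alone is enough.

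If $\beta\geq0$, we need $V(t,h_{k+1})\geq h$. Lemma~\ref{one} gives this when $h_{k+1}=\widehat h$. Otherwise $h_{k+1}=f(s_{k+1})$. Choose $\bar s\geq s_k$ with $f(\bar s)=h$. The derivative of $f$ at $\bar s$ is $-\mu$, and $\bar s\leq1/h$, so
$$s_{k+1}\leq\bar s+\frac{\bar sw-c-t}{W_{k+1}}\leq\bar s-\frac{t-\tau}{W_{k+1}}.$$
By convexity $h_{k+1}\geq h+\mu(t-\tau)/W_{k+1}$, and Lemma~\ref{one} again gives $V(t,h_{k+1})\geq h$.

The last statement is the case $\widehat S=S$, in which $Wc_k/S<w_k$ for all $k$.
\end{proof}

For example, let $w_k=1$ for all $k$ and $c_k=1$ for $k<n$. A proportional pair requires $\sum_k\gamma_k<1$, that is, $S>n\sum_{j<n}1/j$. Theorem~\ref{small} needs only $S>n$ to bring each player within one win of his share. The same game shows that $c^*$ cannot be replaced by $\theta c^*$ with $\theta<1$. If $\theta<A<1$ and $B=2n$, then PI can invest only in the last stage, and PII can hold him to $A/S$. For large $n$ this is less than $(A-\theta)n/S$.

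\section{The $m$-person game}\label{g}

Now players $P_1,\dots,P_m$, $m\geq2$, start with resources $A^1,\dots,A^m$. Each of them is subject to the rules of Section~\ref{tg}, and wins a stage with probability equal to his part of the total investment $t_k$. Let $S_k=\sum_iA^i_k$ and $S=S_1$, and define $L$, the proportional profiles and the cautious strategies by the same formulas as before.

\begin{thm}\label{tm}
\begin{enumerate}
\item Assume $S\geq\frac54C^+$. Then there is a proportional Nash equilibrium if and only if $S>C_1$ and $A^i>L$ for all $i$.
\item Assume $S\geq2C^+$, $S>C_1$ and $A^i>L$ for all $i$. Then every Nash equilibrium is proportional, and the cautious strategy guarantees $A^iW/S$ for $P_i$.
\item Assume only $S\geq2C^+$ and $S>C_1$. Then every $P_i$ has a strategy which guarantees $(A^i-c^*)W/S$. If all use these strategies, no player can gain more than $mc^*W/S$ by deviating.
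\end{enumerate}
\end{thm}

\begin{proof}
In Proposition~\ref{feas}(1), Theorem~\ref{guar} and Theorem~\ref{small}, the opponent enters only through $t_k$ and $S_k$. So these results hold for each $P_i$ against all the others together, and Proposition~\ref{feas}(2) holds with the same proof. Note also that $A^i>L$ for all $i$ implies $L<S/2$. This gives the necessity in (1) and the guarantees in (2) and (3). In (3), a deviating player $P_i$ receives at most $W-\sum_{j\neq i}(A^j-c^*)W/S$, which exceeds his guarantee by $mc^*W/S$.

For the sufficiency in (1), let all players use the cautious strategy with restarts, and let $P_i$ deviate. The fractions $\varphi_k$ and the times of restarting are the same for all the others. Each of them can afford his investments by Proposition~\ref{feas}(1). This remains true after a restart, since the new threshold is at most $W_k(1-1/\Pi_k)$. Together they act as one player with resources $S-A^i$, so Proposition~\ref{hold} holds $P_i$ to $A^iW/S$.

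It remains to prove uniqueness in (2). In an equilibrium $\pi$ every player receives exactly his guarantee. So if $P_i$ switches to the cautious strategy he still receives exactly this, and by Theorem~\ref{guar} we then have $t_k=T_k$ for all $k$ with probability 1. Suppose by induction that $\pi$ produces proportional play before stage $k$. Each history of such play up to stage $k$ is then reached with positive probability also when $P_i$ switches. At this history, the investments $x^j_k$ prescribed by $\pi$ must satisfy
$$\sum_{j\neq i}\big(x^j_k-p_kA^j_k\big)=0$$
with probability 1. This holds for every $i$. Adding the $m$ equations shows that the sum over all $j$ vanishes as well, and so $x^i_k=p_kA^i_k$ for every $i$.
\end{proof}

We conclude by returning to a single constant, as in \cite[Theorem 4.1]{nn}. By \eqref{LD} and Theorem~\ref{tm}, the equilibrium, its uniqueness and the guarantees all hold as soon as every player starts with more than
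$$M_m=\max\Big(D,\ \frac{C_1}m,\ \frac{2C^+}m\Big)\leq M .$$
If $2C^+\leq\max(mD,C_1)$, and in particular if there is no rise, then no smaller constant will do. Indeed, a proportional profile requires $S>C_1$, which fails when all resources equal $C_1/m$. It also requires $A^1>L$, and $L\to D$ when $A^2\to\infty$.

\end{document}
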